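\documentclass[3p,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{remark}{Remark}
\newdefinition{method}{Method}
\newdefinition{example}{Example}
\numberwithin{equation}{section}
\newcommand{\hr}{\widehat{\rho}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{frontmatter}
\title{Optimal parameter cycles for the single-step triangular splitting iteration method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The single-step triangular splitting (SSTS) iteration solves the real block form of $(W+\mathrm{i}T)u=b$, where $W$ and $T$ are symmetric positive semidefinite and have no common null vector. We let its relaxation parameter $\alpha$ and its rotation parameter $\omega$ both change from step to step, assuming exact inner solves. For every compact spectral enclosure with more than $2k$ points, the best cycle of $k$ steps is unique up to order. It is characterized by nesting and equioscillation, and an exchange algorithm converges to it. For regular enclosures, such as finite unions of intervals, we determine the best asymptotic convergence factor $\rho$ and compare it with the best factor $\hr$ for constant $\omega$. We prove that $\hr^{\,2}\le\rho\le\hr$, that the exponent $2$ is sharp, and that $\rho=\hr$ exactly when the enclosure is symmetric in the angular variable.
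\end{abstract}
\begin{keyword}
Two-by-two \sep SSTS \sep Variable parameters \sep Equioscillation \sep Convergence factor
\MSC[2020] 65F10 \sep 41A50 \sep 31A15
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:1}
This paper concerns the real linear system
\begin{equation}\label{0101}
\begin{bmatrix}W&-T\\T&W\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}p\\q\end{bmatrix},
\end{equation}
which expresses the complex symmetric system $(W+\mathrm{i}T)(x+\mathrm{i}y)=p+\mathrm{i}q$. Throughout, $W,T\in\mathbb{R}^{n\times n}$ are symmetric positive semidefinite and $W+T$ is positive definite.

Many methods reduce \eqref{0101} to a sequence of real positive definite systems. They include the MHSS and PMHSS methods of Bai et al.\ \cite{BBC,BBCW} and the C-to-R and PRESB methods of Axelsson et al.\ \cite{AK,ANA}. In the PGSOR method, Hezari et al.\ \cite{HES} first rotate the complex system by the factor $\omega-\mathrm{i}$. Zhang et al.\ \cite{ZWZ} applied this rotation to the SBTS method \cite{LZW} and obtained the PSBTS method. Wu and Li \cite{WL} then reached the optimal convergence factor of PSBTS with two solves per step instead of four. Their method reads as follows.

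\begin{method}[The SSTS iteration method \cite{WL}]\label{m1}
Fix $\alpha,\omega>0$ and put $\widetilde W_\omega=\omega W+T$ and $\widetilde T_\omega=\omega T-W$. Starting from $y^{(0)}\in\mathbb{R}^n$, solve for $j=1,2,\dots$
\begin{equation}\label{0102}
\begin{cases}
\widetilde W_\omega x^{(j)}=\widetilde T_\omega y^{(j-1)}+\omega p+q,\\
\alpha\widetilde W_\omega y^{(j)}=(\alpha-1)\widetilde W_\omega y^{(j-1)}-\widetilde T_\omega x^{(j)}+\omega q-p.
\end{cases}
\end{equation}
\end{method}

At the parameters $\alpha_{opt},\omega_{opt}$ of \cite[Theorem 3.6]{WL}, the convergence factor is
\begin{equation}\label{0103}
\frac{\mu_{\max}^2-\mu_{\min}^2}{2+\mu_{\min}^2+\mu_{\max}^2},
\end{equation}
where $\mu_{\min}$ and $\mu_{\max}$ are the extreme moduli of the eigenvalues of $\widetilde S_\omega=\widetilde W_\omega^{-1}\widetilde T_\omega$. Unlike the factor of PGSOR, it depends on $\mu_{\min}$. Thus SSTS profits from a gap in the spectrum, but only from the one gap selected by $\omega$. This suggests changing $\omega$ during the iteration. What is the best sequence of pairs $(\alpha,\omega)$? When does it beat every sequence with constant $\omega$, and by how much?

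The closest earlier work accelerates a fixed block preconditioner by GMRES or by Chebyshev polynomials \cite{ANA,LZ,WL}. For SSTS, such polynomials do no better in the worst case than varying $\alpha$ alone (Lemma \ref{L22}). Two different rotations are used in the TTSCSP method \cite{SS}, which rests on another splitting. For ADI the problem of optimal cycles is classical \cite{Wa}. For SSTS it leads to rational functions whose poles are tied to the midpoints of pairs of their zeros. These are covered neither by the theory for prescribed poles \cite{ELY} nor by Fenton's theory of sums of translates \cite{Fe,FNR1,FNR2}. We know of no earlier treatment.

In this work we answer the two questions in terms of a compact set $E\subset[0,\pi/2]$ that contains the arctangents of the generalized eigenvalues of $(W,T)$.
\begin{itemize}
\item If $E$ has more than $2k$ points, there is exactly one optimal cycle of $k$ steps, up to order. We characterize it and give an algorithm that converges to it (Theorem \ref{T36}).
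\item If $E$ is regular in the sense of potential theory, the best asymptotic factor $\rho$ is given by a fixed point equation for harmonic measure (Theorem \ref{T43}).
\item For regular $E$, let $\hr$ be the best factor with constant $\omega$. Then $\rho<\hr$ unless $E$ is symmetric. Moreover $\rho\ge\hr^{\,2}$, and the exponent is sharp (Theorem \ref{T44}).
\end{itemize}

Section \ref{sec:2} introduces the cyclic method and reduces it to a scalar problem. Section \ref{sec:3} finds the optimal parameters, and Section \ref{sec:4} treats long cycles. Section \ref{sec:5} gives two examples, and Section \ref{sec:6} concludes.

\section{The cyclic SSTS iteration method}\label{sec:2}
In this section, we show that SSTS steps with different parameters act on the error through commuting factors.

\begin{method}[The cyclic SSTS iteration method]\label{m2}
Choose positive pairs $(\alpha_1,\omega_1),\dots,(\alpha_k,\omega_k)$. Perform \eqref{0102} with $(\alpha,\omega)=(\alpha_j,\omega_j)$ for $j=1,\dots,k$, and repeat this cycle as often as needed.
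\end{method}

Put $J=[0,\pi/2]$. Since $W+T$ is positive definite, one congruence diagonalizes $W$ and $T$. After scaling, we obtain a real nonsingular matrix $Z$ with
\[
Z^{\top}WZ=\diag(\cos\theta_l),\qquad Z^{\top}TZ=\diag(\sin\theta_l),\qquad \theta_1,\dots,\theta_n\in J.
\]
We call the $\theta_l$ the \emph{phases} of \eqref{0101}. The numbers $\tan\theta_l\in[0,\infty]$ are the eigenvalues of $Tv=\eta Wv$. Write $\omega=\cot\phi$ with $0<\phi<\pi/2$. We identify the pair $(\alpha,\omega)$ with the function
\begin{equation}\label{0201}
f(\theta)=1-\alpha^{-1}\sec^2(\theta-\phi),
\end{equation}
and call it a \emph{step} with \emph{centre} $\phi$. A cycle is written as the product $R=f_1\cdots f_k$ of its steps. Cycles that differ only in the order of their steps are regarded as equal.

\begin{lemma}\label{L21}
One cycle of Method \ref{m2} gives
\[
y^{(k)}-y=Z\diag(R(\theta_l))Z^{-1}(y^{(0)}-y),
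\]
and its iteration matrix has spectral radius $\max_l|R(\theta_l)|$.
\end{lemma}

\begin{proof}
By \eqref{0102}, one step multiplies the error by
\[
\mathcal H_{\alpha,\omega}=\begin{bmatrix}O&\widetilde S_\omega\\O&I-\alpha^{-1}(I+\widetilde S_\omega^2)\end{bmatrix}.
\]
Since $\omega\cos\theta+\sin\theta=\cos(\theta-\phi)/\sin\phi$ and $\omega\sin\theta-\cos\theta=\sin(\theta-\phi)/\sin\phi$, we have $\widetilde S_\omega=Z\diag(\tan(\theta_l-\phi))Z^{-1}$. The last block is therefore $Z\diag(f(\theta_l))Z^{-1}$. Multiplying these block triangular matrices proves both claims.
\end{proof}

For a nonempty compact set $E\subset J$, the number $\|R\|_E=\max_E|R|$ is thus the largest spectral radius over all systems with phases in $E$. Let $\rho_k(E)$ be the infimum of $\|R\|_E$ over all cycles of length $k$. Let $\hr_k(E)$ be the infimum over those with $\omega_1=\dots=\omega_k$, the common value being free.

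\begin{lemma}\label{L22}
If $0<\phi<\pi/2$ and $P$ is a polynomial of degree at most $k$ with $P(0)=1$, then $\max_{\theta\in E}|P(\sec^2(\theta-\phi))|\ge\hr_k(E)$.
\end{lemma}

\begin{proof}
Write $P(s)=\prod_{j=1}^k(1-c_js)$. The values $s=\sec^2(\theta-\phi)$ are positive and bounded on $E$. At these values $|P|$ does not increase if each $c_j$ is replaced by its real part, and then each $c_j\le0$ by a small positive number. The resulting factors are steps with centre $\phi$.
\end{proof}

\begin{remark}
The nonunit eigenvalues of the SSTS-preconditioned matrix $I-\mathcal H_{\alpha,\omega}$ are a fixed multiple of $\sec^2(\theta_l-\phi)$. The same holds for PSBTS, and for PRESB with $\phi=\pi/4$. So no residual polynomial of degree $k$ for these preconditioners has a worst-case spectral radius below $\hr_k(E)$.
\end{remark}

If $\alpha\ge1$, the step \eqref{0201} factors as
\begin{equation}\label{0202}
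f_{a,b}(\theta)=-\frac{\sin(\theta-a)\sin(\theta-b)}{\cos^2\bigl(\theta-\frac{a+b}2\bigr)},\qquad \alpha=\sec^2\frac{a-b}2,\quad\omega=\cot\frac{a+b}2.
\end{equation}
We call $a$ and $b$ its \emph{zeros}. Conversely, $f_{a,b}=f_{b,a}$ is a step whenever $|a-b|<\pi$ and $0<a+b<\pi$. If $\alpha<1$, then
\begin{equation}\label{0203}
|f_{\phi,\phi}|\le\alpha|f|\quad\text{on }J,
\end{equation}
so such steps are never needed.

\begin{remark}\label{r2}
By \eqref{0202}, one step can remove any two phases. Hence any $2k$ points of $J$ are zeros of some cycle of length $k$. On the other hand, such a cycle vanishes at no more than $2k$ points of $J$.
\end{remark}

\section{Optimal parameters for the cyclic SSTS iteration method}\label{sec:3}
In this section, we determine the cycle that attains $\rho_k(E)$. We begin with three lemmas that improve a given cycle. Differentiating \eqref{0202} gives
\begin{equation}\label{0301}
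D_{a,b}(\theta):=\frac{\partial}{\partial a}\log|f_{a,b}(\theta)|=\frac{\cos\frac{a-b}2}{\sin(a-\theta)\cos\bigl(\theta-\frac{a+b}2\bigr)}.
\end{equation}

\begin{lemma}\label{L31}
Let $J_0\subset J$ be a nondegenerate compact interval. Suppose that $|a-b|<\pi$ and that $|\theta-\frac{a+b}2|<\pi/2$ on $J_0$. Let $\hat a,\hat b$ be the points of $J_0$ nearest to $a,b$. Then
\[
|f_{\hat a,\hat b}|\le\exp\Bigl(-\bigl(|a-\hat a|+|b-\hat b|\bigr)\cos\tfrac{a-b}2\Bigr)\,|f_{a,b}|\quad\text{on }J_0.
\]
If $f_{a,b}$ is a step, so is $f_{\hat a,\hat b}$.
\end{lemma}

\begin{proof}
A step has $\max(a,b)>0$ and $\min(a,b)<\pi/2$. These inequalities pass to $\hat a,\hat b$, which proves the last claim. We also have $|\theta-\frac{\hat a+\hat b}2|<\pi/2$ on $J_0$. This is clear if $J_0\ne J$, and if $J_0=J$ it holds because $f_{a,b}$ is then a step.

Move $(a,b)$ linearly to $(\hat a,\hat b)$. The hypotheses persist, and $|a-b|$ does not increase. For $\theta\in J_0$, the derivative \eqref{0301} has the sign of $a-\theta$, and its modulus is at least the initial value of $\cos\frac{a-b}2$. The same holds for $b$. Each moving zero travels towards $\theta$, so integration gives the bound.
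\end{proof}

\begin{lemma}\label{L32}
Let $f_{a,b}$ and $f_{a',b'}$ be steps with zeros in $J$ such that $a<a'$ and $b<b'$. Then $f_{a,b'}$ and $f_{a',b}$ are steps, and $|f_{a,b'}f_{a',b}|<|f_{a,b}f_{a',b'}|$ on $J\setminus\{a,b,a',b'\}$.
\end{lemma}

\begin{proof}
The two products have the same numerator. The new centres lie strictly between the old centres $\phi,\phi'$ and have the same sum. The denominator therefore increases, because
\[
2\cos(\theta-\phi)\cos(\theta-\phi')=\cos(2\theta-\phi-\phi')+\cos(\phi-\phi').\qedhere
\]
\end{proof}

The next lemma is the key. It shows that pushing two zeros apart lowers $|R|$ on both sides of them, although the poles move as well.

\begin{lemma}\label{L33}
Let $0<a\le a'<\pi/2$, $0<b'\le b<\pi/2$ and $(a,b)\ne(a',b')$. Then there is $\kappa>0$ such that
\[
\kappa D_{a',b'}(\theta)<D_{a,b}(\theta)\qquad\text{for all }\theta\in J\setminus[a,a'].
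\]
\end{lemma}

\begin{proof}
Put $\tau=\tan a$ and $\omega=\cot\frac{a+b}2$, and define $\tau',\omega'$ likewise. On $(0,\pi/2)^2$ the product $\tau\omega$ is strictly decreasing in $b$. It is strictly increasing in $a$, since $2\sin(a+b)\ge\sin2a+\sin2b$ gives
\[
\frac{\partial}{\partial a}\log(\tau\omega)=\frac2{\sin2a}-\frac1{\sin(a+b)}>0.
\]
Hence $\tau\omega<\tau'\omega'$, and $\lambda=(\tau'^2+\tau\omega)/(\tau'^2+\tau'\omega')$ lies in $(0,1)$.

Let $c=\cos\theta$ and $s=\sin\theta$. By \eqref{0301}, $D_{a,b}$ and $D_{a',b'}$ are positive constant multiples of $1/L$ and $1/L'$, where $L=(\tau c-s)(\omega c+s)$ and $L'=(\tau'c-s)(\omega'c+s)$. Comparing the coefficients of $c^2$, $sc$ and $s^2$ shows that
\[
\lambda L'-L=(1-\lambda)(s-\tau'c)^2+(\tau'-\tau)\Bigl(1+\frac{\omega}{\tau'}\Bigr)sc.
\]
This is positive on $J\setminus\{a'\}$. On $J\setminus[a,a']$ we have $LL'>0$, and so $1/(\lambda L')<1/L$.
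\end{proof}

For $t=(t_1,\dots,t_{2k})$ with $t_1\le\dots\le t_{2k}$, put $t_i^*=t_{2k+1-i}$ and
\[
R_t=\prod_{i=1}^kf_{t_i,t_i^*}.
\]
A cycle of this form is called \emph{nested}. A \emph{reference} is a tuple $\xi$ of points $\xi_0<\dots<\xi_{2k}$ in $J$. We write $B_\xi=\prod_{i=1}^{2k}(\xi_{i-1},\xi_i)$ for the set of all $t$ that interlace it.

The next two lemmas follow the strategy of de Boor and Pinkus \cite{BP} and of Farkas, Nagy and R\'ev\'esz \cite{FNR1,FNR2}: a map of differences is shown to be a homeomorphism, and minimizers are shown to equioscillate. Lemma \ref{L33} replaces the concavity of the kernels assumed in \cite{Fe,FNR1,FNR2}.

\begin{lemma}\label{L34}
Let $\xi$ be a reference and $w_0,\dots,w_{2k}>0$. There is exactly one $t\in B_\xi$ for which $w_j|R_t(\xi_j)|$ is independent of $j$. It depends continuously on $\xi$.
\end{lemma}

\begin{proof}
Define $\Phi:B_\xi\to\mathbb{R}^{2k}$ by $\Phi_j(t)=\log|R_t(\xi_j)|-\log|R_t(\xi_{j-1})|$. For every $t$ in the closure of $B_\xi$, the factors of $R_t$ are steps. For $t$ on the boundary, $R_t$ vanishes at some $\xi_j$ but not at all of them. Hence $\Phi$ is proper.

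We have $\partial\log|R_t|/\partial t_i=D_{t_i,t_i^*}$. By Lemma \ref{L33}, we can choose successively positive multiples $\psi_i$ of these functions so that $\psi_{i+1}<\psi_i$ on $J\setminus[t_i,t_{i+1}]$. Put $\psi_0=\psi_{2k+1}=0$ and $d_i=\psi_{i+1}-\psi_i$ for $0\le i\le2k$. Then $\sum_id_i=0$, and $d_i(\xi_j)<0$ whenever $i\ne j$. For $i=0$ and $i=2k$, this sign comes from \eqref{0301}.

Every nontrivial combination of $\psi_1,\dots,\psi_{2k}$ can be written as $\sum_iu_id_i$ with $u_0,\dots,u_{2k}$ not all equal. Its value at $\xi_j$ is
\[
\sum_{i\ne j}(u_i-u_j)d_i(\xi_j).
\]
This is positive if $u_j$ is maximal and negative if $u_j$ is minimal. So the combination is not constant on $\xi$, which means that the Jacobian of $\Phi$ is nonsingular.

A proper local diffeomorphism is a covering map. As $B_\xi$ is connected and $\mathbb{R}^{2k}$ is simply connected, $\Phi$ is bijective. Continuity in $\xi$ follows from the implicit function theorem.
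\end{proof}

\begin{lemma}\label{L35}
Let $\xi$ be a reference and $t\in B_\xi$. If a cycle $R$ of length $k$ satisfies $|R(\xi_j)|\le|R_t(\xi_j)|$ for all $j$, then it consists of the same steps as $R_t$.
\end{lemma}

\begin{proof}
Put $w_j=1/|R_t(\xi_j)|$ and $\Lambda(R)=\max_jw_j|R(\xi_j)|$. By Remark \ref{r2}, $\Lambda$ is positive on all cycles of length $k$. We first show that any minimizer $R$ of $\Lambda$ is $R_t$.

By \eqref{0203} and Lemma \ref{L31}, every step of $R$ has both zeros in $J_0=[\xi_0,\xi_{2k}]$. By Lemma \ref{L32}, the intervals spanned by these pairs of zeros are totally ordered by inclusion. Thus $R=R_s$ with $s_1\le\dots\le s_{2k}$.

Call $\xi_j$ \emph{active} if $w_j|R(\xi_j)|=\Lambda(R)$. Active points are not zeros of $R$, and no sufficiently small change of the steps can lower $|R|$ at all of them. There is an active point to the left of $s_1$, since otherwise increasing $s_1$ would be such a change, by \eqref{0301}. Likewise there is one to the right of $s_{2k}$. In particular, all $s_i$ lie in $(0,\pi/2)$.

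Suppose that $[s_i,s_{i+1}]$ contains no active point. In each of the following cases we lower $|R|$ at all active points.
\begin{itemize}
\item If $(s_i,s_i^*)\ne(s_{i+1},s_{i+1}^*)$, replace $s_i,s_{i+1}$ by $s_i-\varepsilon,s_{i+1}+\kappa\varepsilon$, with $\kappa$ from Lemma \ref{L33}.
\item If these ordered pairs are equal and $i=k$, the step $f_{s_k,s_k}$ has $\alpha=1$ and is negative at the active points. Increase its $\alpha$ slightly.
\item If they are equal and $i\ne k$, some step $f$ occurs twice. Replace $\alpha^{-1}$ by $\alpha^{-1}\pm\varepsilon$ in the two copies. This turns $f^2$ into $f^2-\varepsilon^2\sec^4(\theta-\phi)$.
\end{itemize}
This contradicts minimality. So each of the $2k+1$ intervals cut out by $s$ contains an active point. Hence $s\in B_\xi$ and all $\xi_j$ are active, and Lemma \ref{L34} gives $s=t$.

If $J_0\subset(0,\pi/2)$, a minimizer exists, because the zeros may be confined to $J_0$ and $\Lambda$ is continuous on $J_0^{2k}$. Then $\Lambda(R)\ge\Lambda(R_t)=1$ for every cycle $R$. This inequality extends to all references: for fixed $R$ and $t$, move $\xi_0$ and $\xi_{2k}$ slightly inwards and pass to the limit. The cycle in the statement has $\Lambda(R)\le1$, so it is a minimizer.
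\end{proof}

These lemmas lead to an exchange algorithm of Remez type and to our first main result.

\begin{method}[Computation of the optimal cycle]\label{m3}
Start from any reference $\xi$ in $E$ and repeat the following two operations.\\
(1) Find the $t\in B_\xi$ for which all $|R_t(\xi_j)|$ have the same value $h(\xi)$.\\
(2) Replace each $\xi_j$ by a maximizer of $|R_t|$ on $E\cap[t_j,t_{j+1}]$, where $t_0=0$ and $t_{2k+1}=\pi/2$.
\end{method}

\begin{theorem}\label{T36}
Let $E\subset J$ be compact and have more than $2k$ points.
\begin{itemize}
\item[(i)] For every reference $\xi$ in $E$ and every $t\in B_\xi$,
\begin{equation}\label{0302}
\min_j|R_t(\xi_j)|\le\rho_k(E)\le\|R_t\|_E.
\end{equation}
\item[(ii)] Exactly one cycle attains $\rho_k(E)$. It is the only nested cycle $R_t$ for which there is a reference $\xi$ in $E$ with
\begin{equation}\label{0303}
t\in B_\xi\quad\text{and}\quad|R_t(\xi_j)|=\|R_t\|_E\quad(j=0,\dots,2k).
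\end{equation}
Its parameters are $\alpha_j=\sec^2\frac{t_j^*-t_j}2$ and $\omega_j=\cot\frac{t_j^*+t_j}2$, $j=1,\dots,k$.
\item[(iii)] The vectors $t$ produced by Method \ref{m3} converge to the zeros of this cycle.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{L35} gives (i). It also shows that a cycle satisfying \eqref{0303} is the only optimal one, and that
\begin{equation}\label{0304}
h(\xi)=\min_R\max_j|R(\xi_j)|.
\end{equation}
It remains to show that every limit point of the vectors $t^{(l)}$ in Method \ref{m3} satisfies \eqref{0303}.

Let $\xi^{(l)}$ be the successive references. By construction, $t^{(l)}\in B_{\xi^{(l+1)}}$ and $|R_{t^{(l)}}|\ge h(\xi^{(l)})$ on $\xi^{(l+1)}$. Applying (i) to the set $\xi^{(l+1)}$, we see that $h(\xi^{(l)})$ is nondecreasing. Its limit $h_*$ satisfies $0<h_*\le\rho_k(E)$. Every limit point of the references has distinct entries. Otherwise some cycle would vanish on it by Remark \ref{r2}, and \eqref{0304} would give $h_*=0$.

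Now let $t^{(l)}\to t$, $\xi^{(l)}\to\xi$ and $\xi^{(l+1)}\to\xi'$ along a subsequence. By Lemma \ref{L34}, $t\in B_\xi$ and $h(\xi')=h_*$. In the limit,
\[
\min_j|R_t(\xi_j')|\ge h_*,\qquad\max_j|R_t(\xi_j')|=\|R_t\|_E,
\]
and hence $t\in B_{\xi'}$. Operation (1) applied to $\xi'$ yields a cycle of modulus $h_*$ on $\xi'$. By Lemma \ref{L35} this cycle is $R_t$. So \eqref{0303} holds with the reference $\xi'$.
\end{proof}

Let $\phi_0=(\min E+\max E)/2$. We call $E$ \emph{symmetric} if $2\phi_0-E=E$. When $E$ is the set of phases, $\cot\phi_0$ is the value $\omega_{opt}$ of \cite{HES,WL}.

\begin{corollary}\label{C37}
Let $E$ be as in Theorem \ref{T36}. If $E$ is symmetric, the optimal cycle has constant $\omega$. Whenever the optimal cycle has constant $\omega$, that constant is $\cot\phi_0$.
\end{corollary}

\begin{proof}
If $E$ is symmetric, reflecting the zeros in $\phi_0$ gives another optimal cycle. Uniqueness yields $t_i+t_i^*=2\phi_0$ for all $i$. Next suppose that all steps of the optimal cycle have centre $\phi$. Outside $[t_1,t_{2k}]$, $|R_t|$ is then a strictly increasing function of $|\theta-\phi|$. So \eqref{0303} forces $\xi_0=\min E$, $\xi_{2k}=\max E$ and $\phi=\phi_0$.
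\end{proof}

\begin{remark}
For $k=1$ we recover $\omega_{opt}$ and the factor \eqref{0103}. If only $\omega_{opt}$ and $\mu_{\min}<\mu_{\max}$ are known, then $E=\{\theta\in J:\mu_{\min}\le|\tan(\theta-\phi_0)|\le\mu_{\max}\}$ is symmetric. The optimal cycle then keeps $\omega_{opt}$, and its $\alpha_j$ are the Chebyshev nodes of $[1+\mu_{\min}^2,1+\mu_{\max}^2]$.
\end{remark}

\section{Convergence discussion for long cycles}\label{sec:4}
In this section, we study the best convergence factors per step,
\[
\rho(E)=\inf_k\rho_k(E)^{1/k},\qquad\hr(E)=\inf_k\hr_k(E)^{1/k}.
\]
The first infimum is a limit, because $\rho_{k+l}\le\rho_k\rho_l$.

We identify $\TT=\mathbb{R}/\pi\mathbb{Z}$ with the unit circle through $\theta\mapsto e^{2\mathrm{i}\theta}$. For a probability measure $\nu$ on $\TT$, put $U^\nu(\theta)=\int\log|\sin(\theta-t)|\,d\nu(t)$. For a compact set $F\subset\TT$ of positive capacity, let $g_F$ be the Green function of the unbounded component of its complement in the plane, with pole at infinity and extended by zero. The set $F$ is \emph{regular} if $g_F$ is continuous on $\mathbb{C}$. Nondegenerate intervals are regular, and so are finite unions of regular sets. We use the following standard facts for regular $F$; see \cite[Chapters 3 and 4]{Ra} and \cite[Section II.4]{ST}.
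\begin{itemize}
\item[(P1)] The equilibrium measure $e_F=\frac1{2\pi}\Delta g_F$ is a probability measure on $F$, and $U^{e_F}-g_F$ is constant on $\TT$. The function $g_F$ vanishes on $F$ and is positive on $\TT\setminus F$.
\item[(P2)] For $\zeta\in\TT\setminus F$, the harmonic measure $\chi_\zeta^F$ of $\overline{\mathbb{C}}\setminus F$ at $\zeta$ has support $F$ and no atoms, and
\[
U^{\chi_\zeta^F}(\theta)=\log|\sin(\theta-\zeta)|-g_F(\zeta)\qquad(\theta\in F).
\]
With $\chi_\zeta^F=\delta_\zeta$ for $\zeta\in F$, the map $\zeta\mapsto\chi_\zeta^F$ is weakly continuous on $\TT$.
\end{itemize}

From now on, $E\subset J$ is compact and regular. A pair $(a,b)$ is called \emph{admissible} if $|a-b|<\pi$, its centre $\phi=\frac{a+b}2$ lies in $J$, and $|\theta-\phi|<\pi/2$ on $E$.

\begin{lemma}\label{L41}
Let $\gamma$ be a probability measure on a compact set of admissible pairs, and put $V_\gamma(\theta)=\int\log|f_{a,b}(\theta)|\,d\gamma(a,b)$. Then $\log\rho(E)\le\sup_EV_\gamma$. If all the pairs have the same centre, then also $\log\hr(E)\le\sup_EV_\gamma$.
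\end{lemma}

\begin{proof}
Allowing admissible pairs with centre $0$ or $\pi/2$ changes neither $\rho_k(E)$ nor $\hr_k(E)$, since an arbitrarily small translation turns them into steps. Choose averages $\gamma_k$ of $k$ point masses on the support of $\gamma$ that converge weakly to $\gamma$. Then $\frac1k\log\rho_k(E)\le V_{\gamma_k}(\vartheta_k)$ for some $\vartheta_k\in E$. In the second case the same holds for $\hr_k(E)$. Pass to a subsequence with $\vartheta_k\to\vartheta$. Since $\log|f_{a,b}(\theta)|$ is upper semicontinuous in $(a,b,\theta)$ on a compact set, $\limsup V_{\gamma_k}(\vartheta_k)\le V_\gamma(\vartheta)$.
\end{proof}

A cycle with constant centre $\phi$ cannot distinguish $\theta$ from $2\phi-\theta$. We therefore put
\[
F_\phi=E\cup(2\phi-E),\qquad G(\phi)=g_{F_\phi}(\phi+\pi/2)\qquad(\phi\in J).
\]
The next lemma adapts the classical Green function formula for polynomial iterations \cite{DTT}.

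\begin{lemma}\label{L42}
The number $G(\phi)$ and, in the weak topology, the measure $e_{F_\phi}$ depend continuously on $\phi$. Moreover $\log\hr(E)=-2\max_JG<0$.
\end{lemma}

\begin{proof}
We have $g_{F_\phi}\le\min(g_E,g_{2\phi-E})$, and $g_{2\phi-E}$ is a rotation of the continuous function $g_{-E}$. Given $\varepsilon>0$, it follows that $g_{F_\phi}\le\varepsilon$ on $F_{\phi'}$ when $|\phi-\phi'|$ is small. By the maximum principle, $g_{F_\phi}\le g_{F_{\phi'}}+\varepsilon$ on $\mathbb{C}$, and the same holds with $\phi$ and $\phi'$ exchanged. Together with (P1), this gives both continuity claims.

Let $R$ be a cycle with constant centre $\phi$. By \eqref{0203} we may assume that its steps have the form \eqref{0202}. By (P1),
\[
\int\log|f_{a,b}|\,de_{F_\phi}=g_{F_\phi}(a)+g_{F_\phi}(b)-2G(\phi)\ge-2G(\phi).
\]
Hence $\log\|R\|_E=\log\|R\|_{F_\phi}\ge-2kG(\phi)$.

Conversely, suppose that $G(\phi)>0$, as holds for $0<\phi<\pi/2$. Then $F_\phi\subset(\phi-\pi/2,\phi+\pi/2)$. The measure $\chi_{\phi+\pi/2}^{F_\phi}$ is invariant under $t\mapsto2\phi-t$. Let $\gamma_\phi$ be its image under $t\mapsto(t,2\phi-t)$. By (P2),
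\begin{equation}\label{0401}
V_{\gamma_\phi}=-2G(\phi)\quad\text{on }E.
\end{equation}
Lemma \ref{L41} completes the proof.
\end{proof}

When $\omega$ varies, the poles determine the best distribution of the zeros, while the nested pairing of the zeros determines the poles. The following theorem makes this precise.

\begin{theorem}\label{T43}
Let $E\subset J$ be compact and regular. There is a probability measure $\nu$ on $E$ whose quantile function $Q:(0,1)\to E$ satisfies
\begin{equation}\label{0402}
\nu=\int_0^1\chi^E_{m(u)+\pi/2}\,du,\qquad m(u)=\frac{Q(u)+Q(1-u)}2.
\end{equation}
For every such measure,
\begin{equation}\label{0403}
\log\rho(E)=-2\int_0^1g_E\bigl(m(u)+\pi/2\bigr)\,du.
\end{equation}
\end{theorem}

\begin{proof}
Weak convergence of measures implies convergence of their quantile functions almost everywhere. By (P2), the right side of \eqref{0402} is thus a weakly continuous self-map of the probability measures on $E$. The Schauder--Tychonoff theorem gives a solution $\nu$.

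Suppose that a solution has an atom at $\theta$. By (P2), $m(u)+\pi/2=\theta$ in $\TT$ for a set of $u$ of positive measure. Either $\theta=\pi/2$ and $m(u)=0$ on this set, which forces $\nu(\{0\})>\frac12$. Or $\theta=0$ and $m(u)=\pi/2$ on it, which forces $\nu(\{\pi/2\})>\frac12$. Repeating the argument for the new atom gives both inequalities, which is impossible. So $\nu$ has no atoms, and $Q$ is strictly increasing. Since $Q(\frac12)\le2m(u)\le Q(\frac12)+\frac\pi2$, the values of $m$ lie in a compact subset of $(0,\pi/2)$.

Denote the integral in \eqref{0403} by $c$. By \eqref{0402} and (P2),
\begin{equation}\label{0404}
U^\nu(\theta)-\int_0^1\log\cos(\theta-m(u))\,du=-c\qquad(\theta\in E).
\end{equation}
Thus the distribution $\gamma$ of $(Q(u),Q(1-u))$ has $V_\gamma=-2c$ on $E$. Lemma \ref{L41} gives $\log\rho(E)\le-2c$.

For the reverse inequality put $N=2k+1$, $t_i=Q(i/N)$ and $\xi_j=Q((j+\frac12)/N)$. Then $\xi$ is a reference in $E$ and $t\in B_\xi$. With $\ell_j(u)=\log|\sin(Q(u)-\xi_j)|$, we have
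\[
\frac1N\log|R_t(\xi_j)|=\frac1N\sum_{i=1}^{2k}\ell_j(i/N)-\frac1N\sum_{i=1}^{2k}\log\cos\bigl(\xi_j-m(i/N)\bigr).
\]
Since $m$ has bounded variation, the last average differs from the integral in \eqref{0404} at $\theta=\xi_j$ by $O(1/N)$, uniformly in $j$.

The function $\ell_j$ is nonpositive and increases as $u$ moves away from $(j+\frac12)/N$. Compare each $\ell_j(i/N)$ with the mean of $\ell_j$ over the adjacent interval of length $1/N$ on the side of that point, using length $1/(2N)$ for $i=j,j+1$. This gives
\[
\frac1N\sum_{i=1}^{2k}\ell_j(i/N)\ge U^\nu(\xi_j)+\int_{j/N}^{(j+1)/N}\ell_j(u)\,du.
\]
Let $U_M^\nu$ be the potential with its kernel truncated below at $-M$. The last integral is at least $-M/N-\max_E(U_M^\nu-U^\nu)$. By \eqref{0404}, $U^\nu$ is continuous on $E$, so this maximum tends to $0$ as $M\to\infty$ by Dini's theorem. Therefore $\min_j\frac1N\log|R_t(\xi_j)|\ge-c-o(1)$ as $k\to\infty$. Now \eqref{0302} gives $\log\rho(E)\ge-2c$.
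\end{proof}

We can now say when a variable rotation helps, and by how much.

\begin{theorem}\label{T44}
\begin{itemize}
\item[(i)] Every compact regular set $E\subset J$ satisfies $\hr(E)^2\le\rho(E)\le\hr(E)$.
\item[(ii)] For such a set, $\rho(E)=\hr(E)$ if and only if $E$ is symmetric.
\item[(iii)] For every $r\in(1,2)$ there is a finite union of intervals $E\subset J$ with $\rho(E)<\hr(E)^r$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Only the first inequality needs proof. Let $\sigma$ be a probability measure on $E$. The function
\[
\psi\mapsto U^\sigma(\psi+\pi/2)=\int\log\cos(\theta-\psi)\,d\sigma(\theta)
\]
is upper semicontinuous and strictly concave on $J$, so it has a unique maximizer $\psi(\sigma)$. Under weak convergence of $\sigma$, these concave functions converge pointwise on $(0,\pi/2)$. Hence $\psi(\sigma)$ is continuous. For $\theta,t\in J$ we have $|\sin(\theta-t)|\le\sin(\theta+t)$, and so $U^\sigma(t)\le U^\sigma(\pi-t)$. Thus $\psi(\sigma)+\pi/2$ maximizes $U^\sigma$ on all of $\TT$.

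Let $\Sigma(\phi)$ be the set of those $\sigma$ whose average with its reflection in $\phi$ equals $e_{F_\phi}$. This set is convex and compact. It is nonempty, since the part of $e_{F_\phi}$ outside $E$ can be reflected into $E$. By Lemma \ref{L42}, $\Sigma$ has a closed graph. So $\phi\mapsto\psi(\Sigma(\phi))$ has a closed graph, and its values are nonempty subintervals of $J$. Kakutani's theorem gives $\phi\in J$ and $\sigma\in\Sigma(\phi)$ with $\psi(\sigma)=\phi$.

Put $M=\max_\TT U^\sigma=U^\sigma(\phi+\pi/2)$. The reflection fixes the point $\phi+\pi/2$ of $\TT$, so $U^{e_{F_\phi}}(\phi+\pi/2)=M$. By (P1), for every $t\in\TT$,
\[
U^\sigma(t)+M\ge U^\sigma(t)+U^\sigma(2\phi-t)=2U^{e_{F_\phi}}(t)\ge2M-2G(\phi).
\]
Hence $U^\sigma\ge M-2G(\phi)$ on $\TT$. Every step $f_{a,b}$, whatever its centre, therefore satisfies
\[
\int\log|f_{a,b}|\,d\sigma=U^\sigma(a)+U^\sigma(b)-2U^\sigma\Bigl(\frac{a+b+\pi}2\Bigr)\ge-4G(\phi)\ge2\log\hr(E).
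\]
Summing over a cycle and using \eqref{0203}, we obtain $\rho_k(E)\ge\hr(E)^{2k}$ for all $k$.

(ii) A regular set is infinite, so the symmetric case follows from Corollary \ref{C37}. Let $E$ be nonsymmetric, let $J_0$ be its convex hull, and let $\phi$ maximize $G$. Then $F_\phi\ne E$, and $V_{\gamma_\phi}=\log\hr(E)$ on $E$ by \eqref{0401}. By Lemma \ref{L41}, it suffices to modify $\gamma_\phi$ so that $V$ drops by at least a positive constant on $E$.

Suppose first that $F_\phi\not\subset J_0$. By (P2), the pairs with a zero outside $J_0$ have positive $\gamma_\phi$-measure. By Lemma \ref{L31}, the image of $\gamma_\phi$ under $(a,b)\mapsto(\hat a,\hat b)$ is such a modification.

Suppose next that $F_\phi\subset J_0$. Then $\phi=\phi_0$, and some component of $J_0\setminus E$ meets $F_\phi$. By (P2), it contains two points $a<a'$ of $F_\phi$. Their partners $b=2\phi-a$ and $b'=2\phi-a'$ are interior to $J_0$ and satisfy $b'<b$. Since $E$ is compact and disjoint from $[a,a']$, Lemma \ref{L33} gives $\kappa,\varepsilon,c>0$ with
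\[
\log\left|\frac{f_{a-\varepsilon,b}}{f_{a,b}}\right|+\log\left|\frac{f_{a'+\kappa\varepsilon,b'}}{f_{a',b'}}\right|<-c\quad\text{on }E.
\]
Here the factors $\sin(\theta-b)$ and $\sin(\theta-b')$ have been cancelled, and $\varepsilon$ is small enough for the moved zeros to stay in the same component. By continuity, the inequality persists when $(a,b)$ and $(a',b')$ range over small disjoint neighbourhoods. Choose parts of $\gamma_\phi$ of equal mass $\delta>0$ in these neighbourhoods, and shift their first coordinates by $-\varepsilon$ and $\kappa\varepsilon$, respectively. Then $V$ drops by at least $c\delta$ on $E$.

(iii) Choose an even $N$ with $2(N-2)/N>r$. Take $\vartheta_1,\dots,\vartheta_N\in(0,\pi/2)$ and $d>0$ such that the sums $\vartheta_l+\vartheta_{l'}$, $l\le l'$, are more than $4d$ apart in $\TT$. For small $\varepsilon<d/2$, let $E_\varepsilon=\bigcup_l[\vartheta_l-\varepsilon,\vartheta_l+\varepsilon]$. A cycle of length $N/2$ vanishes at all $\vartheta_l$. Hence
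\begin{equation}\label{0405}
\rho(E_\varepsilon)\le(C\varepsilon)^{2/N},
\end{equation}
with $C$ independent of $\varepsilon$.

Now let $R$ consist of $k$ steps \eqref{0202} with a common centre $\phi$. Call a zero \emph{near} $\vartheta_l$ if their distance in $\TT$ is at most $d$. If the two zeros of a step are near $\vartheta_l$ and $\vartheta_{l'}$, then $\vartheta_l+\vartheta_{l'}$ is within $2d$ of $2\phi$. This happens for at most one pair $l\le l'$. Discard these indices. Each step has at most one zero near the remaining points, of which there are at least $N-2$. So some $\vartheta_l$ has $j\le k/(N-2)$ zeros near it.

On $[\vartheta_l-\varepsilon,\vartheta_l+\varepsilon]$, these zeros satisfy $|\sin(\theta-t)|\ge\frac2\pi|\theta-t|$ for a suitable representative $t$. The other zeros satisfy $|\sin(\theta-t)|\ge\sin\frac d2$. The denominators in \eqref{0202} are at most $1$, and a monic polynomial of degree $j$ has maximum modulus at least $(\varepsilon/2)^j$ on this interval. Hence $\|R\|_{E_\varepsilon}\ge(\sin\frac d2)^{2k}(\varepsilon/\pi)^j$, and
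\[
\hr(E_\varepsilon)\ge\bigl(\sin\tfrac d2\bigr)^2(\varepsilon/\pi)^{1/(N-2)}.
\]
Since $2/N>r/(N-2)$, comparison with \eqref{0405} proves (iii) for small $\varepsilon$.
\end{proof}

\begin{remark}
Our results count steps, each consisting of two exact real solves. Every new value of $\omega$ brings a new matrix $\widetilde W_\omega$. Fewer steps therefore save time only when the setup is cheap, as with fast transforms, or is shared by many right-hand sides. Also, optimality refers to SSTS cycles. We make no comparison with Lanczos-type methods applied directly to $I+\mathrm{i}\widetilde S_\omega$ \cite{Fr}.
\end{remark}

\section{Numerical examples}\label{sec:5}
In this section, we illustrate the theory by two examples. The numbers come from the scalar formulas above, and no timings are reported.

\begin{example}
Let the phases be $0,\pi/6,\pi/4,\pi/2$, so that both $W$ and $T$ are singular. The two steps $(\alpha,\omega)=(2,1)$ and $(\sec^2\frac\pi{24},\cot\frac{5\pi}{24})$ give the exact $y$, and one more solve gives $x$. No two steps with a common $\omega$ do this for all starting vectors, because the four phases are not symmetric.
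\end{example}

\begin{example}
In \cite[Example 2]{WL}, $W=K-\pi^2I$ and $T=10\pi I+0.02K$, where $K$ discretizes the negative Dirichlet Laplacian on the unit square. We use the limiting eigenvalues $\pi^2N$ of $K$, where $N=j^2+l^2$ with integers $j,l\ge1$. The set $E$ then consists of the numbers
\[
\theta(N)=\arctan\frac{10/\pi+0.02N}{N-1}
\]
and their limit $\theta(\infty)$.

Here $\omega_{opt}\approx1.329$, and the factor \eqref{0103} is about $0.2056$. Two stationary steps thus give $0.042$. Two Chebyshev steps with $\omega_{opt}$ give $0.0216$. Their polynomial alternates in sign at $N=5,20,2$ with modulus above $0.021$. So no residual polynomial of degree two with $\omega_{opt}$ gets below $0.021$.

Now take the nested cycle with $t=(0.0503,\,0.29,\,0.625,\,1.2644)$, for which
\[
(\alpha_1,\omega_1)\approx(1.4824,\,1.2956),\qquad(\alpha_2,\omega_2)\approx(1.0286,\,2.0311).
\]
Table \ref{tab} lists the maximum of $|R_t|$ over $E$ in each of the five intervals cut out by $t$. By \eqref{0302}, $0.0081<\rho_2(E)<0.0083$. Changing the rotation once thus gains a factor of more than $2.5$ over Chebyshev acceleration, and this cycle is within $2\%$ of the optimum.
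\end{example}

\begin{table}[ht]
\centering
\caption{Near-equioscillation of the two-step cycle}\label{tab}
\begin{tabular}{lccccc}
\hline
$N$&$\infty$&$26$&$8$&$5$&$2$\\\hline
$\theta(N)$&0.0200&0.1471&0.4456&0.6873&1.2700\\
$10^3\,|R_t(\theta(N))|$&8.22&8.24&8.14&8.25&8.22\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:6}
We have solved the parameter problem for the cyclic SSTS iteration with exact inner solves. On any compact set of more than $2k$ phases, the best $k$ steps form the unique nested equioscillating cycle, and an exchange algorithm converges to it. On a regular set, the fixed rotation $\omega_{opt}$ is asymptotically optimal exactly when the set is symmetric. On every other regular set, a variable rotation has a smaller worst-case asymptotic factor than any polynomial acceleration of the stationary method. It can at most double the asymptotic rate of convergence, and this bound is sharp.

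\end{document}
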